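# Change Point Detection under Limited Independence: Sharp Limits for Compositional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline detection of multiple change points in regression models built from low-dimensional functions. Under a covariance condition on the inputs, Geng and Michailidis state a guarantee for a neural network detector that requires change points to be more than $\sqrt{T_{sum}}$ apart, where $T_{sum}$ is the sample size. We determine, up to constants, the minimax probability of failure for $k$-wise independent data, for every fixed $k$. For pairwise independent inputs in dimension $p$ and $m$-Lipschitz model functions, the critical spacing is $\sqrt{T_{sum}\,m^p}$. This holds even without noise and for products of univariate functions, for which spacing of order $m+\log T_{sum}$ suffices under full independence. For every fixed $k$, a class of products of ridge functions is as hard as the whole Lipschitz ball, and a histogram scan is optimal. We also find the sharp trade-off between spacing and localization for fixed $m$, and the order of independence at which the curse of dimensionality disappears.

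## 1 Introduction

Offline change point detection asks how often, and when, the mechanism generating a series has changed. A procedure is judged by the spacing it needs between change points and by the accuracy of its estimates. For independent data, minimax results are available for means [2, 3] and multivariate densities [4], and logarithmic spacing suffices for changes of fixed size. For dependent data, a bounded number of mean shifts can be estimated consistently under second moment bounds alone [5].

Neural networks are attractive for this problem because they avoid the curse of dimensionality for compositions of low-dimensional functions [6]. This property persists under mixing conditions [7, 8]. Bastian, Kutta and Langer [9] recently used network residuals for sequential monitoring under geometrically decaying physical dependence.

Geng and Michailidis [1] train a network on one window and scan its test error on the next. Their Theorem 4.4 assumes only that the inputs are identically distributed and satisfy a covariance bound. For $g,\rho\in(0,1)$, it states consistency with spacing of order $T_{sum}^{1/(1+g\rho)}$ and localization error of order $T_{sum}^{\rho/(1+g\rho)}$. They note that this allows at most $\sqrt{T_{sum}}$ change points. We ask whether the square root is necessary, and whether compositional structure still helps when only covariances are controlled.

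We answer both questions under the strongest covariance condition, pairwise independence, and under its higher-order versions. A sequence is *$k$-wise independent* if any $k$ or fewer of its terms are independent. To our knowledge, no minimax theory for change points has been developed under these assumptions. The contributions are as follows.

I. Theorem 4.1 gives the minimax failure probability, up to constants, jointly in the sample size, the spacing and the Lipschitz constant. It is the same for a small compositional class as for all Lipschitz functions.

II. Theorem 4.2 shows that no algorithm can improve the limiting exponents of Theorem 4.4 of [1], even for strictly stationary inputs and known model functions.

III. Theorem 4.3 lets $k$ grow. For products of $p\ge3$ univariate functions, spacing proportional to the number of parameters requires $k$ to be at least of that order too.

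The proofs draw on work on pseudorandomness. The duality between $k$-wise independent laws and polynomials is developed in [10], and is combined with hypercontractivity in [11, 12]. Our hard functions are smoothed tabulation hash functions [13, 14], and our statistic is of the collision type [15]. Pairwise independent *function families* are known to defeat statistical query algorithms [16]. Here the limited independence is in the *inputs*, and the bounds apply to all algorithms. The new ingredients are a planting inequality (Lemma 6.3) and a construction that uses it to hide a change inside a small function class (Lemma 6.4).

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the results, Section 5 discusses their scope, and Section 6 contains the proofs. The Supplement lists the standard facts used.

## 2 Problem Formulation

We observe inputs $X_i\in[0,1]^p$ and outputs $Y_i\in\mathbb R^h$ with
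$$
Y_i=f_j(X_i)+\epsilon_i,\qquad \tau_{j-1}<i\le\tau_j,
$$
where $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T_{sum}$. The number $N\ge0$, the change points and the functions are unknown. We write $\|\cdot\|$ for the Euclidean norm.

**Function classes.** Let $m\ge1$. Scalar functions are regarded as $\mathbb R^h$-valued by setting the other coordinates to zero.

- $\mathcal H_m$ consists of all $f$ with $\|f(x)\|\le1$ and $\|f(x)-f(x')\|\le m|x-x'|_\infty$.
- $\mathcal P_{m,L}\subset\mathcal H_m$ consists of the products $\prod_{\nu=1}^L g_\nu(a_\nu\cdot x)$, where $|a_\nu|_1\le1$ and each $g_\nu:\mathbb R\to[-1,1]$ is $(m/L)$-Lipschitz.
- $\mathcal T_m\subset\mathcal P_{m,p}$ consists of those products that have the form $\prod_{\nu=1}^p g_\nu(x_\nu)$.

The last two classes are compositional in the sense of [1, 6]. For fixed $p$ and $L$, discretizing each $g_\nu$ and $a_\nu$ covers them to any fixed uniform accuracy by $e^{O(m)}$ functions. Thus they have $O(m)$ effective parameters, against order $m^p$ for $\mathcal H_m$.

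**Criterion function.** Let $M$ and $\sigma$ be the signal and noise levels specified in Section 3. Divide $[0,1]^p$ into $D'=\lceil16m/M\rceil^p$ congruent cubes, called cells. Let $\tilde Y_i$ be the projection of $Y_i$ onto the centered ball of radius $F=4(1+h\sigma^2)/M$. Define $\Phi_i\in(\mathbb R^h)^{D'}$ to equal $\sqrt{D'}\,\tilde Y_i$ at the cell containing $X_i$, and zero elsewhere. Writing $\bar\Phi_I$ for the average over $i\in I$, set
$$
E_n(t)=\big\langle \bar\Phi_{(t-2n,\,t-n]}-\bar\Phi_{(t+2n,\,t+3n]},\ \ \bar\Phi_{(t-n,\,t]}-\bar\Phi_{(t+3n,\,t+4n]}\big\rangle .
$$
The first factor is a histogram estimate of the change. The second tests it on other observations.

## 3 Detection Algorithm

**Assumption 3.1 (signal).** With $\mu$ the law of $X_i$, we have $\int\|f_{j+1}-f_j\|^2d\mu\ge M>0$ for $1\le j\le N$.

**Assumption 3.2 (spacing).** For a positive integer $T$, we have $\tau_j-\tau_{j-1}\ge T$ for all $j$.

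**Assumption 3.3 (model class).** Every $f_j$ belongs to a given class $\mathcal G\subset\mathcal H_m$.

**Assumption 3.4 (dependence).** The pairs $(X_i,\epsilon_i)$ are identically distributed and $k$-wise independent, with $k\ge2$. The law $\mu$ has a density bounded by $B\ge1$. Moreover, $\mathbb E[\epsilon_i\mid X_i]=0$ and $\mathbb E\|\epsilon_i\|^2\le h\sigma^2$.

We do not require the condition $M>4h\sigma^2$ of [1]. Our lower bounds hold whether or not it is imposed.

### 3.1 Single change point

A *grid point of scale $n$* is a multiple $t$ of $2n$ with $2n\le t\le T_{sum}-4n$. It is *flagged* if
$$
E_n(t)>\pi:=M^2/32 .
$$
Away from change points, $E_n(t)$ fluctuates around zero. If a change point lies in $[t,t+2n)$ and $4n\le T$, it fluctuates around a value of at least $2\pi$. When these fluctuations are small, any flagged point locates a single change to within $4n$.

### 3.2 Multiple change points

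The algorithm uses two window sizes $T_1\le T_0$, both powers of two.

**Algorithm 1.**

1. List the points flagged at scale $T_0$ in increasing order. Cut the list wherever two neighbours are more than $8T_0$ apart. Let $\hat N$ be the number of pieces and $\hat\tau_j$ the first point of the $j$th piece.
2. For $n=T_0/2,T_0/4,\dots,T_1$, move each $\hat\tau_j$ to a nearest point flagged at scale $n$, provided one lies within distance $10n$.

### 3.3 Selection of the window sizes

For a target accuracy $5\le\ell\le T/4$, take $T_0$ to be the largest power of two not exceeding $T/20$. Take $T_1$ to be the largest power of two not exceeding $\min(T_0,\ell/4)$. Then $T_0>T/40$ and $T_1>\ell/10$. The algorithm does not use $k$, $B$ or any compositional structure.

## 4 Theoretical Analysis

Define the minimax failure probability
$$
R_k(\mathcal G,\ell)=\inf\ \sup\ \mathbb P\Big(\hat N\ne N\ \text{ or }\ \max_j|\hat\tau_j-\tau_j|>\ell\Big).
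$$
The infimum is over all procedures, and the supremum is over all models satisfying Assumptions 3.1–3.4. For $\ell=\infty$, only the number of change points has to be found. Put $D=m^p$, $r=\lfloor k/2\rfloor$ and
$$
\eta_k(n)=\min\Big(1,\frac D{n^2}\Big)^{\lfloor r/2\rfloor}\ \min\Big(1,\frac Dn\Big)^{r-2\lfloor r/2\rfloor}.
$$
For $n\ge D$ this equals $D^{\lceil r/2\rceil}/n^r$.

We assume $T_{sum}\ge3T$ throughout. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $k,p,h,\sigma,B,M$.

**Theorem 4.1.** *Fix $k\ge2$ and $p\ge1$. There are $M_0,m_0>0$, depending only on $k$ and $p$, such that for $M\le M_0$, $m\ge m_0$ and every class $\mathcal P_{m,kp}\subset\mathcal G\subset\mathcal H_m$,*
$$
R_k(\mathcal G,\infty)\ \asymp\ R_k(\mathcal G,T/4)\ \asymp\ \min\Big\{1,\ \frac{T_{sum}}T\,\eta_k(T)\Big\}.
$$
*If $r=1$ or $r$ is even, the same holds for every class $\mathcal T_m\subset\mathcal G\subset\mathcal H_m$.*

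*The lower bound holds for a known joint law of the inputs with uniform marginals. It holds for any i.i.d. noise independent of the inputs, including zero noise.*

Thus knowing that the model functions have $O(m)$ effective parameters improves the minimax failure probability by at most a constant factor. No choice of network, training method or criterion does better than Algorithm 1 by more than such a factor.

The next result concerns finer localization.

**Theorem 4.2.** *In the setting of Theorem 4.1, for $1\le\ell\le T/4$,*
$$
c\min\Big\{1,\frac{T_{sum}}{T\ell^{\,r}}\Big\}\ \le\ R_k(\mathcal G,\ell)\ \le\ C\,\frac{T_{sum}}T\,\eta_k(\ell).
$$
*The lower bound holds for strictly stationary inputs, any i.i.d. noise independent of them, known $N$ and known model functions. The upper bound holds for all $M>0$ and $m\ge1$.*

For fixed $m$ we have $\eta_k(\ell)\asymp\ell^{-r}$. Hence localization within $\ell$ is possible with probability tending to one exactly when $T\ell^{\,r}/T_{sum}\to\infty$. Theorem 4.4 of [1] has $T\ell\asymp T_{sum}^{(1+\rho)/(1+g\rho)}$ with $g<1$. Taking $k=2$ shows that, for every $\rho\in(0,1)$, no procedure attains $g=1$.

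Finally, we ask how much independence is needed before the compositional structure becomes useful.

**Theorem 4.3.** *Let $p\ge2$. There are $c,M_0,m_0>0$, depending only on $p$, such that the following hold for all $k\ge2$, $M\le M_0$ and $m\ge m_0$.*

*(a) If $T\le c\,k\,(m/k)^{p/2}$, then $R_k(\mathcal T_m,\infty)\ge1/4$.*

*(b) Under the same condition, there is a strictly stationary, $k$-wise independent, uniform input sequence on which training fails. Every estimator based on $T$ consecutive observations from a single function $f$ has*
$$
\sup_{f\in\mathcal T_m}\mathbb E\int\|\hat f-f\|^2dx\ge M_0/4 .
$$

*(c) For each $L$ there is $C=C(L,p,h,\sigma,M)$ such that $\min(k,T)\ge C(m+\log T_{sum})$ implies $R_k(\mathcal P_{m,L},T/4)\le1/T_{sum}$.*

Suppose that $p\ge3$ and $\log T_{sum}\le m$. By (a) and (c), spacing $O(m)$ is attainable for $\mathcal T_m$ precisely when $k$ is at least of order $m$. Part (c) is a standard covering argument, included for comparison.

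### 4.1 Remarks

**Critical spacing.** By Theorem 4.1, the failure probability tends to zero exactly when $T/T^*\to\infty$, where the first values of $T^*$ are as follows.

| $k$ | $T^*$ |
|---|---|
| 2, 3 | $(T_{sum}\,m^p)^{1/2}$ |
| 4, 5 | $(T_{sum}\,m^p)^{1/3}$ |
| 6, 7 | $\min\{(T_{sum}\,m^p)^{1/3},\ (T_{sum}\,m^{2p})^{1/4}\}$ |
| 8, 9 | $(T_{sum}\,m^{2p})^{1/5}$ |

**Covariance conditions.** Under pairwise independence, all functions of inputs at distinct times are uncorrelated. The lower bounds therefore apply under any upper bound on the size of such covariances. For $k=2$, the proof of the upper bound needs only $\operatorname{Var}\sum_i g_i(X_i,\epsilon_i)\le C\sum_i\operatorname{Var}g_i(X_i,\epsilon_i)$ for bounded $g_i$. Some decay is necessary. A constant bound on the covariances, as printed in [1], allows $X_1=X_2=\cdots$, and then a change supported on half of the cube is invisible with probability $1/2$.

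**Other smoothness.** Theorem 4.1 also applies to functions bounded by one in a $\beta$-Hölder ball of large radius $K$, with $m\asymp K^{1/\beta}$, for any $\beta>0$. The upper bound uses only small oscillation on cubes of side $c/m$; for $\beta>1$ this follows from the interpolation bound $\|\nabla f\|_\infty\le CK^{1/\beta}$. The hard functions and their factors are smooth, with $j$th derivatives $O(m^j)$.

**A fixed class with weak signals.** Let $\bar u$ denote $u$ clipped to $[-1/m,1/m]$. The map $(u,v)\mapsto m\bar u\bar v$ is 2-Lipschitz. So the classes $m^{-1}\mathcal T_m$ all lie in one fixed compositional class whose components are Lipschitz and at most bivariate. The signal is now $M\asymp m^{-2}$, and the lower bound is unaffected because it holds for any noise. Under pairwise independence, this fixed class requires spacing at least of order $\sqrt{T_{sum}}\,M^{-p/4}$.

## 5 Conclusion and Discussion

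Under covariance conditions, the square-root spacing of [1] is necessary. No fixed order of independence lets a detector benefit from compositional structure in the worst case. A dimension-free guarantee needs a further assumption, such as mixing or independence of growing order.

Three questions remain open.

- The inputs in the lower bounds of Theorems 4.1 and 4.3(a) are identically distributed, as [1] assumes, but are not stationary. We do not know how the detection threshold depends on $m$ under strict stationarity.
- For $\ell\ll T$, the two bounds in Theorem 4.2 differ in their dependence on $m$.
- For $k$ strictly between constant order and order $m$, we have no upper bound matching Theorem 4.3(a).

## 6 Proof

### 6.1 Upper bounds in Theorems 4.1 and 4.2

Call a grid point $t$ of scale $n$ *marked* if $t\le\tau_j<t+2n$ for some $1\le j\le N$. Call it *quiet* if it is at distance at least $4n$ from each of $\tau_1,\dots,\tau_N$. When $4n\le T$, every change point has a marked grid point.

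**Lemma 6.1.** *Let $4n\le T$. A given marked point is unflagged with probability at most $C\eta_k(n)$. A given quiet point is flagged with probability at most $C\eta_k(n)$.*

*Proof.* In both cases, each of the intervals $(t-2n,t]$ and $(t+2n,t+4n]$ lies in one segment. Let $d=(d_\kappa)$ be the difference between the means of $\Phi_i$ on these intervals, where $\kappa$ ranges over the cells. At a quiet point, $d=0$.

At a marked point, put $\delta=f_j-f_{j+1}$. Since $\|\delta\|\le2$, we have $\int\|\delta\|d\mu\ge M/2$. The oscillation of $\delta$ on a cell is at most $M/8$. Also $\mathbb E\|Y_i-\tilde Y_i\|\le\mathbb E\|Y_i\|^2/(4F)\le M/16$. By Cauchy–Schwarz,
$$
\|d\|\ge\frac1{\sqrt{D'}}\sum_\kappa\|d_\kappa\|\ge\sum_\kappa\Big\|\int_\kappa\delta\,d\mu\Big\|-\frac M8\ge\int\|\delta\|\,d\mu-\frac M4\ge\frac M4 .
$$
Thus $\|d\|^2\ge2\pi$.

Write the two factors of $E_n(t)$ as $d+\xi_1$ and $d+\xi_2$. Then
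$$
E_n(t)-\|d\|^2=\langle d,\xi_1+\xi_2\rangle+W,\qquad W=\langle\xi_1,\xi_2\rangle .
$$
It suffices to bound the probability that either term has absolute value at least $\pi/2$.

Put $V=\|\xi_1\|^2+\|\xi_2\|^2$ and $s_0=2\lfloor r/2\rfloor$. We apply Markov's inequality to $\langle d,\xi_1+\xi_2\rangle^{2r}$, to $W^{s_0}$ and, for odd $r$, to $W^{s_0}V$. Each expands into terms involving at most $2r\le k$ observations. Their expectations may therefore be computed under full independence, which we assume for all moments below.

The density bound gives $\|d_\kappa\|\le2BF/\sqrt{D'}$, so $|\langle d,\Phi_i\rangle|\le2BF^2$. By Fact S3,
$$
\mathbb E\langle d,\xi_1+\xi_2\rangle^{2r}\le Cn^{-r}\le C\eta_k(n).
$$

For $W$ we may assume $n^2\ge D$, since otherwise $\eta_k(n)=1$. Each $n\xi_a$, $a=1,2$, is a sum of $2n$ vectors $\zeta_i=\pm(\Phi_i-\mathbb E\Phi_i)$ of norm at most $C\sqrt D$. Fix $2\le s\le 4r$. Fact S3 gives
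$$
\mathbb E\|\xi_a\|^s\le C(D/n)^{s/2}.\tag{1}
$$
For a deterministic vector $v=(v_\kappa)$, the density bound gives $\mathbb E|\langle v,\zeta_i\rangle|^s\le CD^{s/2-1}\sum_\kappa\|v_\kappa\|^s$. By Fact S4,
$$
\mathbb E|\langle v,\xi_a\rangle|^s\le C\Big(n^{-s/2}\|v\|^s+n^{1-s}D^{s/2-1}\sum_\kappa\|v_\kappa\|^s\Big).\tag{2}
$$
Summing (2) over coordinate vectors yields
$$
\mathbb E\sum_\kappa\|\xi_{1,\kappa}\|^s\le C\big(Dn^{-s/2}+n^{1-s}D^{s/2}\big).
$$
Now condition on $\xi_1$ and apply (2) to $\xi_2$ with $v=\xi_1$. Together with (1), this gives
$$
\mathbb E|W|^s\le C\Big(\frac{D^{s/2}}{n^s}+\frac{D^{s/2}}{n^{3s/2-1}}+\frac{D^{s-1}}{n^{2s-2}}\Big)\le C\Big(\frac D{n^2}\Big)^{s/2}.\tag{3}
$$
Hence $\mathbb P(|W|\ge\pi/2)\le C(D/n^2)^{\lfloor r/2\rfloor}$; this is trivial when $s_0=0$. For odd $r$, the inequality $|W|\le V$, Cauchy–Schwarz, (1) and (3) also give
$$
\mathbb P(|W|\ge\pi/2)\le C\,\mathbb E[W^{s_0}V]\le C\Big(\frac D{n^2}\Big)^{\lfloor r/2\rfloor}\frac Dn .
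$$
These bounds together give $C\eta_k(n)$. ∎

We now show that $R_k(\mathcal H_m,\ell)\le C(T_{sum}/T)\eta_k(\ell)$ for $0<\ell\le T/4$. This is trivial if $\ell<5$. Otherwise $\eta_k(T_1)\le10^r\eta_k(\ell)$, so it is also trivial if $\eta_k(T_1)=1$. In the remaining case, $\eta_k(2n)\le\eta_k(n)/2$ for all $n\ge T_1$.

Consider all grid points of scale $T_0$, and, at each smaller scale $n$ used by the algorithm, those within $18n$ of a change point. There are $O(T_{sum}/T)$ such points per scale. By Lemma 6.1 and a geometric sum, all marked points among them are flagged and no quiet one is, except with probability at most $C(T_{sum}/T)\eta_k(\ell)$. Assume this event.

At scale $T_0$, every change point has a flag within $2T_0$, and every flag is less than $4T_0$ from a change point. Flags near the same change point are less than $8T_0$ apart. Flags near different ones are more than $T-8T_0\ge12T_0$ apart. Step 1 therefore gives $\hat N=N$, with errors below $4T_0$.

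Suppose $|\hat\tau_j-\tau_j|<8n$ before scale $n$ is processed in Step 2. The marked point of $\tau_j$ is flagged and lies within $10n$ of $\hat\tau_j$. So the new estimate is a flagged point within $18n$ of $\tau_j$. It is not quiet, and $T\ge40n$, so it is less than $4n$ from $\tau_j$. By induction, the final error is below $4T_1\le\ell$. ∎

### 6.2 Planting a law inside a $k$-wise independent law

Write functions on $\{\pm1\}^n$ as $\phi(z)=\sum_A\hat\phi(A)z_A$, where $z_A=\prod_{i\in A}z_i$. For such functions, expectations and norms refer to the uniform law unless another law is indicated.

A law $Q$ on $\{\pm1\}^n$ can be *planted with weight $\lambda$* if, for some law $Q'$, the mixture $\lambda Q+(1-\lambda)Q'$ has uniform, $k$-wise independent coordinates. The following is the usual duality; compare [10, Proposition 4].

**Lemma 6.2.** *Let $\lambda>0$. If $\lambda\,\mathbb E_Q\phi\le\mathbb E\phi$ for every nonnegative $\phi$ of degree at most $k$, then $Q$ can be planted with weight $\lambda$.*

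*Proof.* On polynomials of degree at most $k$, the functional $\phi\mapsto\mathbb E\phi-\lambda\mathbb E_Q\phi$ is nonnegative whenever all point evaluations are. By Farkas' lemma, it is a nonnegative combination of point evaluations. Taking $\phi=1$ shows that the total weight is $1-\lambda$, so the functional equals $(1-\lambda)\mathbb E_{Q'}$ for some law $Q'$. The mixture then has the same moments as the uniform law up to order $k$. ∎

**Lemma 6.3.** *Partition $\{1,\dots,n\}$ into groups of size at most $q$, of which at most $H$ have more than one element, where $H\ge1$. Under $Q$, let $z$ be constant on each group, with uniform and $k$-wise independent values across groups. Then $Q$ can be planted with weight*
$$
c_k\,q^{-r}H^{-\lfloor r/2\rfloor},
$$
*where $c_k>0$ depends only on $k$.*

*Proof.* Let $\phi\ge0$ have degree at most $k$. Call a set $A$ *even* if it meets every group in an even number of elements, and put
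$$
\Psi(t)=\sum_{A\text{ even}}\hat\phi(A)\,t^{|A|/2}.
$$
This polynomial has degree at most $r$, and $\Psi(1)=\mathbb E_Q\phi$. We bound it near zero and then extrapolate.

Fix $0\le t\le t_0:=e^{-k}/q$ and a group $I$ with $|I|\ge2$. For polynomials $g$ of degree at most $k$ in $(z_i)_{i\in I}$, define
$$
\Lambda_I(g)=\sum_{\emptyset\ne A\subset I,\ |A|\text{ even}}t^{|A|/2}\,\hat g(A).
$$
By Cauchy–Schwarz and Fact S1,
$$
|\Lambda_I(g)|\le\Big(\sum_{j\ge1}\frac{(tq)^{2j}}{(2j)!}\Big)^{1/2}\|g\|_2\le tq\,e^k\|g\|_1\le\|g\|_1 .
$$
By Hahn–Banach, there is a function $\rho_I$ of $(z_i)_{i\in I}$ with $|\rho_I|\le1$ and $\mathbb E[\rho_Ig]=\Lambda_I(g)$ for all such $g$. In particular, $\mathbb E\rho_I=0$.

For signs $y=(y_I)$ indexed by these groups, set
$$
G(y)=\mathbb E\Big[\phi\prod_I(1+y_I\rho_I)\Big]\ge0 .
$$
Expanding $\phi$ and factorizing over groups gives
$$
G(y)=\sum_{A\text{ even}}\hat\phi(A)\,t^{|A|/2}\prod_{I:\,A\cap I\ne\emptyset}y_I .
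$$
An even set of size at most $k$ meets at most $r$ groups. So $G$ has degree at most $r$, its constant term is $\mathbb E\phi$, and $G(1,\dots,1)=\Psi(t)$. Averaging $G$ under the $r$-wise independent law of Fact S2 gives
$$
0\le\Psi(t)\le2(2H)^{\lfloor r/2\rfloor}\,\mathbb E\phi\qquad(0\le t\le t_0).
$$
Lagrange interpolation at $0,t_0/r,\dots,t_0$ now yields
$$
\mathbb E_Q\phi=\Psi(1)\le(r+1)(r/t_0)^r\cdot2(2H)^{\lfloor r/2\rfloor}\,\mathbb E\phi .
$$
Lemma 6.2 completes the proof. ∎

### 6.3 Hiding a change in a small class

**Coordinates.** Let $w\ge2$ be a power of two and $\Omega=\{0,\dots,w-1\}^p$. From now on, cells refer to this grid. Almost every $x\in[0,1]^p$ can be written uniquely as
$$
x=\frac{\kappa+\frac12\mathbf 1+u}w,\qquad\kappa\in\Omega,\quad u\in(-\tfrac12,\tfrac12)^p .
$$
Put $b=\operatorname{sign}(u_1)$ and $v=(|u_1|,u_2,\dots,u_p)$. Thus $b$ records which half of the cell $\kappa$ contains $x$. The point $x$ is uniform exactly when $\kappa,b,v$ are independent and uniform.

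**Sign patterns.** We use two families of integer directions $a_\nu$:

- the *coordinate directions* $e_1,\dots,e_p$;
- the *moment directions* $a_\nu=(1,\nu,\dots,\nu^{p-1})$, for $1\le\nu\le(k-1)p$.

For either family, let $\Gamma$ be the multiplicative group of functions on $\Omega$ of the form
$$
S(\kappa)=\prod_\nu s_\nu(a_\nu\cdot\kappa),\qquad s_\nu:\mathbb Z\to\{\pm1\}.
$$
Choosing all values of all $s_\nu$ as independent fair signs makes $S$ uniform on $\Gamma$.

For the moment directions, the values of a uniform $S$ are uniform and $k$-wise independent, as in [14]. To see this, take a nonempty set of at most $k$ cells and fix a member $\kappa$. For each other member $\kappa'$, the polynomial $\nu\mapsto a_\nu\cdot(\kappa-\kappa')$ has at most $p-1$ roots. Hence some sign $s_\nu(a_\nu\cdot\kappa)$ occurs exactly once in the product of $S$ over the set, and the product has mean zero.

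The same conclusion holds for the coordinate directions when $k\le3$. Among at most three distinct cells, some coordinate takes some value exactly once.

**Model functions.** Let $\alpha=\max_\nu|a_\nu|_1$. Fix a nonzero, smooth, even function $\psi:\mathbb R\to[0,1]$ supported on $\{1/(8\alpha)\le|t|\le1/(4\alpha)\}$. Put $\chi(x)=\prod_{j}\psi(u_j)$, which depends only on $v$. Define
$$
f_S=\chi\,S(\kappa),\qquad f_S^*=\chi\,b\,S(\kappa),\qquad f^\circ=\chi\,\mathbf 1\{b=-1\}.
$$
Set $M_0=\frac12\int\chi^2=\frac12(\int\psi^2)^p$.

The factors $\psi(u_j)$, $b\psi(u_1)$ and $\mathbf 1\{b=-1\}\psi(u_1)$ are smooth functions of one coordinate of $x$, with Lipschitz constant $O(w)$. On the support of $\chi$, the number $w\,a_\nu\cdot x-\frac12a_\nu\cdot\mathbf 1$ is within $1/4$ of the integer $a_\nu\cdot\kappa$. Extend $s_\nu$ to a smooth function into $[-1,1]$ that is constant within $1/4$ of each integer, using a fixed transition profile. On the support of $\chi$, each $s_\nu(a_\nu\cdot\kappa)$ then equals a ridge function of $x$ with Lipschitz constant $O(w)$.

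Let $w$ be the largest power of two not exceeding $c_0m$, for a small $c_0=c_0(k,p)$, and put $m_0=2/c_0$. For the moment directions, the functions $0,f_S,f_S^*,f^\circ$ belong to $\mathcal P_{m,kp}$. For the coordinate directions, merging factors in the same variable shows that they belong to $\mathcal T_m$. In that case $c_0$ and $M_0$ depend only on $p$.

For $\boldsymbol\kappa\in\Omega^{2T}$, let $Q_{\boldsymbol\kappa}$ be the law of $(S(\kappa_1),\dots,S(\kappa_{2T}))$, with $S$ uniform on $\Gamma$.

**Lemma 6.4.** *Let $M\le M_0$, and let $\mathcal G$ contain $0$ and all $f_S,f_S^*$. Let $\boldsymbol\kappa\in\Omega^{2T}$ have uniform, $k$-wise independent entries. Suppose $Q_{\boldsymbol\kappa}$ can be planted with weight $\lambda(\boldsymbol\kappa)$. Put $\lambda=\mathbb E\lambda(\boldsymbol\kappa)$ and $J=\lfloor T_{sum}/(3T)\rfloor$. Then*
$$
R_k(\mathcal G,\infty)\ge\tfrac12\big(1-(1-\lambda)^J\big)\ge\tfrac14\min(1,J\lambda).
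$$

*Proof.* Divide the first $3TJ$ time points into $J$ stretches of length $3T$. On the last third of each stretch, and after time $3TJ$, use the function $0$ and independent uniform inputs. Index the other points of a stretch by $1,\dots,2T$. Put $\gamma_i=1$ for $i\le T$ and $\gamma_i=-1$ for $i>T$.

*Inputs.* Independently for each stretch, draw $\boldsymbol\kappa$. With probability $\lambda(\boldsymbol\kappa)$, call the stretch *planted*, draw $S$ uniformly from $\Gamma$, and set $z_i=S(\kappa_i)$. Otherwise draw $z$ from the complementary law $Q'_{\boldsymbol\kappa}$. Let $X_i$ have coordinates $(\kappa_i,b_i,v_i)$, where $b_i=\gamma_iz_i$ and the $v_i$ are fresh independent uniform variables.

Given $\boldsymbol\kappa$, any $k$ of the $b_i$ are independent fair signs. Hence the whole input sequence is uniform and $k$-wise independent. Its law does not depend on the model functions. Take any i.i.d. noise independent of everything else.

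*Prior on the functions.* For each stretch, independently of the inputs, draw $U$ uniformly from $\Gamma$ and a fair bit $\omega$.

- If $\omega=0$, use $f_U^*$ on all $2T$ points.
- If $\omega=1$, use $f_U$ on the first $T$ points and $f_{-U}=-f_U$ on the next $T$.

Every change has squared size at least $2M_0$, and every segment has length at least $T$. The number of change points is $N=2J-1+\sum\omega$, with the sum taken over stretches.

In a planted stretch, the noiseless outputs are
$$
\gamma_i\,\chi(X_i)\,(SU)(\kappa_i)\quad\text{if }\omega=0,\qquad\qquad\gamma_i\,\chi(X_i)\,U(\kappa_i)\quad\text{if }\omega=1 .
$$
Given the inputs and $S$, both $SU$ and $U$ are uniform on $\Gamma$. The observations of a planted stretch are therefore independent of its bit.

With probability $1-(1-\lambda)^J$, some stretch is planted. Reveal which stretches are planted, and every bit except that of the first planted stretch. The remaining bit is still fair given the data. So any estimate of $N$ is wrong with conditional probability at least $1/2$. The worst-case error is at least this average error. ∎

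### 6.4 Lower bound in Theorem 4.1

Put $n=2T$ and $D_0=w^p\asymp D$. Use the moment directions, or the coordinate directions if $k\le3$.

We generate the cells by Joffe's construction [17], which keeps their occupancies small. Let $\mathbb F$ be the field whose size is the smallest power of two at least $\max(n,D_0)$. Identify $1,\dots,n$ with distinct elements of $\mathbb F$, and fix a map $\Pi:\mathbb F\to\Omega$ with fibres of equal size. Put $\kappa_i=\Pi(P(i))$, where $P$ is a uniformly random polynomial of degree less than $k$. By interpolation, the $\kappa_i$ are uniform and $k$-wise independent.

With probability at least $1/2$, the polynomial $P$ has positive degree. Each cell then occurs at most
$$
(k-1)|\mathbb F|/D_0\le q:=2k\max(1,n/D_0)
$$
times. The number of pairs $i<i'$ with $\kappa_i=\kappa_{i'}$ has mean at most $n^2/(2D_0)$. So, with probability at least $3/4$, the number of repeated cells is at most
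$$
H:=\max\{1,\min(D_0,\,2n^2/D_0)\}.
$$
Both events hold with probability at least $1/4$. On their intersection, apply Lemma 6.3 with the indices grouped by cell. Elsewhere use weight zero. This gives $\lambda\ge c\,q^{-r}H^{-\lfloor r/2\rfloor}$.

For $n\le D_0$, this bound is of order $\min(1,D/n^2)^{\lfloor r/2\rfloor}$. For $n>D_0$, it is of order $D^{\lceil r/2\rceil}/n^r$. In both cases $\lambda\ge c\,\eta_k(T)$. Since $J\ge T_{sum}/(6T)$, Lemma 6.4 proves the lower bound for $\mathcal P_{m,kp}$, and for $\mathcal T_m$ when $r=1$.

It remains to treat $\mathcal T_m$ for even $r$. Use the coordinate directions and fully independent uniform cells. Call a nonempty set $A\subset\{1,\dots,2T\}$ a *cover* if, in each coordinate, every value occurs an even number of times among $(\kappa_i)_{i\in A}$. For nonempty $A$, the mean of $z_A$ under $Q_{\boldsymbol\kappa}$ is one if $A$ is a cover and zero otherwise. These are the even covers studied in [18, 19], and the following first moment count is standard there.

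Let $Z$ be the number of covers of size at most $k$. Covers have even size. A set of size $2j$ is a cover only if, for each coordinate, its indices can be paired so that paired values agree. There are $(2j-1)!!\le j^j$ pairings. Hence
$$
\mathbb EZ\le\sum_{j=1}^r\binom{2T}{2j}\Big(\frac jw\Big)^{jp}\le\sum_{j=1}^r\Big(\frac{e^2T^2j^{p-2}}{w^p}\Big)^j.\tag{4}
$$
For nonnegative $\phi$ of degree at most $k$, Cauchy–Schwarz and Fact S1 give
$$
\mathbb E_{Q_{\boldsymbol\kappa}}\phi\le\sqrt{1+Z}\,\|\phi\|_2\le e^k\sqrt{1+Z}\ \mathbb E\phi .
$$
By Lemma 6.2, Jensen's inequality and (4),
$$
\lambda\ge e^{-k}(1+\mathbb EZ)^{-1/2}\ge c\min(1,D/T^2)^{r/2}.
$$
For even $r$, the right side is $c\,\eta_k(T)$. Lemma 6.4 completes the proof, with $M_0$ and $m_0$ chosen to serve both families of directions. ∎

### 6.5 Lower bound in Theorem 4.2

Put $d=\lfloor2\ell\rfloor+1$, so that $2\ell<d\le3\ell\le3T/4$. Divide $\mathbb Z$ into blocks of length $2d$, with a uniformly random offset. Independently in each block, draw the signs $b_i$ from the $k$-wise independent law of Fact S2. They all equal $+1$ with probability $\lambda\ge\frac12(4d)^{-r}$. Draw all $\kappa_i$ and $v_i$ independently and uniformly. The resulting inputs are strictly stationary, uniform and $k$-wise independent.

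Let $J=\lfloor T_{sum}/(3T)\rfloor$ and $t_j=(3j-2)T$. For $j\le J$, place $\tau_j$ at $t_j$ or $t_j+d$ according to independent fair bits. Let the model function alternate between $0$ and $f^\circ$. Each change has squared size $M_0$, and the spacing is at least $T$.

If $b_i=+1$ throughout $I_j=(t_j,t_j+d]$, both functions vanish at all inputs in $I_j$. The data then carry no information about the $j$th bit. Since $d>2\ell$, any procedure fails with conditional probability at least $1/2$ when such a $j$ exists.

Let $J'$ count the intervals $I_j$ that lie inside a single block. Then $\mathbb EJ'\ge J/2$. Distinct intervals lie in distinct blocks, because $3T-d>2d$. By concavity in $J'$, the failure probability is at least
$$
\tfrac12\,\mathbb E\big[1-(1-\lambda)^{J'}\big]\ge\tfrac12\,\frac{\mathbb EJ'}J\big(1-(1-\lambda)^J\big)\ge\tfrac18\min(1,J\lambda).
$$
This is the stated bound. ∎

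### 6.6 Proof of Theorem 4.3

**(a)** Use the coordinate directions and independent cells. For a small $c=c(p)$, the hypothesis gives $e^2T^2k^{p-2}/w^p\le1/3$. By (4), $\mathbb EZ\le1/2$. When $Z=0$, the law $Q_{\boldsymbol\kappa}$ itself has uniform, $k$-wise independent coordinates, so it can be planted with weight one. Thus $\lambda\ge1/2$, and Lemma 6.4 gives $R_k(\mathcal T_m,\infty)\ge1/4$.

**(b)** Generate independent blocks of $2T$ inputs as in the proof of Lemma 6.4, with the cells and weights from (a), but with $b_i=z_i$. Concatenate them with a uniformly random offset. The sequence is strictly stationary, uniform and $k$-wise independent. Let the noise be i.i.d. and independent of it.

With probability at least $1/4$, the $T$ observations lie in one planted block. Condition on this event, on the inputs and on the block's pattern $S$. The family $\{f_U,f_U^*:U\in\Gamma\}$ splits into pairs $\{f_U^*,f_{SU}\}$, whose two members agree at every observed input. They are orthogonal in $L^2$, so their squared distance is $4M_0$. The average squared error of any estimator over a pair is therefore at least $M_0$. The uniform prior on the family gives the claim.

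**(c)** Take a net $\mathcal N\subset\mathcal P_{m,L}$ of uniform accuracy $M/16$, with $|\mathcal N|\le e^{C_1m}$. Put $n=T_0$. For a grid point $t$ and $g,g'\in\mathcal N$, consider the average of $\langle(g-g')(X_i),\tilde Y_i\rangle$ over $(t-2n,t]$ minus its average over $(t+2n,t+4n]$. Flag $t$ if one of these contrasts exceeds $M/4$.

At a quiet point, all contrasts have mean zero. At a marked point, choose $g,g'$ approximating the two model functions. The approximation and the truncation of $Y_i$ each reduce the mean by at most $M/4$, so this contrast has mean at least $M/2$.

Let $s$ be the smallest even integer at least $2C_1m+2\log T_{sum}$. For large $C$ we have $s\le k$. By $k$-wise independence and Fact S3, each contrast has $s$th central moment at most $(C_2s/T_0)^{s/2}$, where $C_2$ does not depend on $k$. For large $C$, it therefore deviates from its mean by $M/4$ or more with probability at most $e^{-s}$.

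A union bound shows that all marked points are flagged and no quiet point is, except with probability $T_{sum}e^{2C_1m-s}\le1/T_{sum}$. As in Section 6.1, Step 1 of Algorithm 1 then returns $\hat N=N$, with errors below $4T_0\le T/4$. ∎

## Supplement

The proofs use the following published results.

**Fact S1** ([20, Theorem 9.22]). If $g:\{\pm1\}^n\to\mathbb R$ has degree at most $k$, then $\|g\|_2\le e^k\|g\|_1$ under the uniform law.

**Fact S2** (the dual BCH construction of [21]). For integers $H,s\ge1$, there is a law on $\{\pm1\}^H$ with uniform, $s$-wise independent coordinates that gives $(1,\dots,1)$ probability at least $\frac12(2H)^{-\lfloor s/2\rfloor}$.

**Fact S3** (Hoeffding's inequality in Hilbert space [22]). Let $\zeta_1,\dots,\zeta_n$ be independent centered random vectors with $\|\zeta_i\|\le a$. Then $\mathbb P(\|\sum_i\zeta_i\|\ge x)\le2e^{-x^2/(2na^2)}$ for $x>0$. Consequently, $\mathbb E\|\sum_i\zeta_i\|^s\le(Csna^2)^{s/2}$ for $s\ge2$, with an absolute constant $C$.

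**Fact S4** (Rosenthal's inequality [23]). For independent centered real random variables $Z_i$ and $s\ge2$,
$$
\mathbb E\Big|\sum_iZ_i\Big|^s\le C_s\Big\{\Big(\sum_i\mathbb EZ_i^2\Big)^{s/2}+\sum_i\mathbb E|Z_i|^s\Big\}.
$$
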